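# Provable Convergence of Position-Based Dynamics: Two Constraint Blocks Suffice, Three Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position-based dynamics (PBD) advances a constrained mechanical system by a free flight followed by a fixed number of sweeps of cyclic projections. Its convergence has been proved for overdamped motion but, to our knowledge, has remained open for the inertial scheme used in practice. We resolve this question for frictionless constraints under the Mangasarian–Fromovitz condition. If the constraints form two blocks, then with any number of sweeps PBD converges along subsequences to dissipative solutions of Newton's equations. For equality constraints the whole family converges, with first-order accuracy. For any fixed number of blocks, the same holds with $O(\kappa^2\log 2\kappa)$ sweeps, where $\kappa$ is an error bound constant independent of the time step. This threshold is sharp up to the logarithm: for every number of sweeps, three blocks can make the trajectories blow up as the time step vanishes.

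## 1 Introduction

Position-based dynamics (Jakobsen, 2001; Müller et al., 2007) is a standard method for simulating ropes, cloth, granular matter and articulated bodies in real time. Each step moves the particles freely, projects them onto one constraint after another, and reads off the velocity from the displacement. Since no linear system or complementarity problem is solved, steps are cheap. Macklin et al. (2019) recommend taking many small steps with a single sweep in each.

This practice presumes that PBD approaches the true motion when the step tends to zero and the number of sweeps stays fixed. Existing theory does not cover that limit. The convergent impact schemes of Paoli and Schatzman (2002), Maury (2006) and Bernicot and Lefebvre-Lepot (2010) compute an exact projection onto the whole feasible set, or onto its linearization, at every step. Bouaziz et al. (2014) relate PBD to implicit Euler with quadratic penalties, without a convergence theorem for the truncated sweep. The closest result is that of Plunder and Merino-Aceituno (2023), who prove convergence of PBD for *first-order* dynamics. With inertia, whatever error a sweep leaves is divided by the step and fed back as velocity, so even boundedness is in doubt.

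Our starting point is the analysis of Bregman alternating projected gradient (BAPG) for the Gromov–Wasserstein problem by Li et al. (2022). They keep one copy of the variable in each of two constraint sets and tie the copies by a penalty. The penalized objective is a potential for the infeasible iteration, and an error bound converts the gap between the copies into a distance from the original problem. We show that the same lifting supplies the missing term in the mechanical energy of PBD. This leads to the following results for time step $h$, $m$ blocks and $N$ sweeps.

1. For $m=2$ and every $N\ge1$, PBD is stable and converges along subsequences to dissipative solutions (Theorem 7). For equality constraints the error is $O(h)$ (Theorem 8). Both results extend to a parallel variant with arbitrarily many blocks (Corollary 9).
2. For $m\ge3$, the same conclusions hold once $N\ge4m\kappa^2\log(9m\kappa^2)$.
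3. For every $N$, PBD diverges on examples with $m=3$, one of which has $\kappa^2=O(N)$. It fails even for a mass resting on a tripod (Theorem 11).
4. Isolated contacts produce inelastic impacts. At coupled contacts the rebound can depend on the subsequence, so subsequences are unavoidable (Proposition 12).

## 2 The Algorithms

### 2.1 Problem Setup

We work in $\mathbb R^d$ and absorb the constant mass matrix into the coordinates. Let $g_j\in C^3(\mathbb R^d)$, $j\in J=E\sqcup I$, be finitely many constraint functions. Partition $J$ into blocks $J_1,\dots,J_m$, $m\ge 2$, and put
$$C_i=\{x: g_j(x)=0\ \ (j\in J_i\cap E),\ \ g_j(x)\le0\ \ (j\in J_i\cap I)\},\qquad C=\bigcap_i C_i .$$
These sets need not be convex. A typical block consists of constraints on disjoint groups of particles, such as every second link of a chain. The force $F(t,x)$ is bounded and Lipschitz, with $\Phi=\sup|F|$. Fix $x_0\in C$, $v_0\in\mathbb R^d$ and $T>0$.

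A multiplier $\lambda$ is *admissible at* $z$ if $\lambda_j\ge0$ for $j\in I$ and $\lambda_jg_j(z)=0$ for all $j$.

**Assumption 1 (Mangasarian–Fromovitz).** If $c\in C$, $\lambda$ is admissible at $c$, and $\sum_j\lambda_j\nabla g_j(c)=0$, then $\lambda=0$.

Equivalently, the equality gradients at $c$ are independent, and some vector orthogonal to them has negative inner product with every active inequality gradient. This holds for independent rod constraints. It also holds for any system of non-overlapping balls, where a dilation provides the vector.

**Definition 2 (Dissipative solution).** Let $x:[0,T]\to C$ be Lipschitz with $x(0)=x_0$, and suppose that $\dot x$ has a right-continuous representative $v$ of bounded variation. Set $v(0-)=v_0$. We call $x$ a *dissipative solution* if the following hold.

- There are finite measures $\mu_j$, nonnegative for $j\in I$ and carried by $\{t:g_j(x(t))=0\}$, such that
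$$dv=F(t,x)\,dt-\sum_j\nabla g_j(x)\,d\mu_j\quad\text{on }[0,T).\tag{1}$$
- The function $|v(t)|^2-2\int_0^t\langle F,v\rangle\,ds$ is nonincreasing on $[0,T)$ and at most $|v_0|^2$.

### 2.2 Position-Based Dynamics (PBD)

Let $P_i(y)$ be any nearest point of $C_i$ to $y$. Write $t_k=kh$ and $F_k=F(t_k,x_k)$.

> **PBD**
> $$y_k=x_k+hv_k+h^2F_k,\qquad x_{k+1}=(P_m\circ\cdots\circ P_1)^N(y_k),\qquad v_{k+1}=\frac{x_{k+1}-x_k}{h}.$$

We run $n=\lceil T/h\rceil$ steps, with $h\le 1$, and denote the piecewise linear interpolant by $x^h$. For distance constraints and planar contacts, the correction formula of Müller et al. (2007) is exactly the nearest-point map.

**The lifted energy.** When $m=2$, let $w_k\in C_1$ be the point from which $x_k=P_2(w_k)$ was obtained, with $w_0=x_0$. Following Li et al. (2022), we regard $(w_k,x_k)\in C_1\times C_2$ as two copies of the configuration. The appropriate energy turns out to be
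$$\tfrac12|v_k|^2+\tfrac\rho2|w_k-x_k|^2,\qquad \rho=N/h^2 .$$

### 2.3 Parallel PBD

Let $\iota=(\iota_1,\dots,\iota_m)$ be a linear isometry of $\mathbb R^d$ into a product of Euclidean spaces, such that $g_j=\tilde g_j\circ\iota_i$ for $j\in J_i$, with $\tilde g_j\in C^3$. Let $\tilde P_i$ be a nearest-point map onto the set $\tilde C_i$ defined by these $\tilde g_j$. Parallel PBD replaces each sweep by
$$x\leftarrow\sum_i\iota_i^{\top}\tilde P_i(\iota_ix).$$
The choice $\iota_i=\mathrm{Id}/\sqrt m$ gives averaged projections. Dividing each particle equally among the blocks that involve it gives a position-level form of the mass splitting of Tonge et al. (2012).

Table 1 compares the available guarantees.

| Scheme | Inertia? | Only block projections? | Convergence |
|---|---|---|---|
| Exact-projection impact schemes | Yes | No | Known |
| First-order PBD | No | Yes | Known |
| PBD with $m=2$, or parallel PBD | Yes | Yes | Every $N\ge1$ (this paper) |
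| PBD with $m\ge3$ | Yes | Yes | Large $N$; can fail otherwise (this paper) |

*Table 1. With inertia and contacts, convergence is understood along subsequences.*

## 3 Theoretical Results

Put $V=|v_0|+(T+1)\Phi+1$, and let $B$ be the closed ball of radius $(T+1)V+1$ about $x_0$. Constants in $O(\cdot)$ may depend on the data, including $m$, $N$ and $T$, but not on $h$ or $k$. We first record the regularity that Assumption 1 provides.

**Proposition 3 (Error bound and normal vectors).** There are $\kappa\ge1$, $r,\Lambda>0$ and $\sigma\in(0,\frac14]$ such that, for every $c\in C\cap B$, the following hold whenever all points named lie within distance $r$ of $c$.

(a) $\operatorname{dist}(y,C)\le\kappa\max_i\operatorname{dist}(y,C_i)$.

(b) If $w=P_i(y)$ and $p=y-w$, then $p=\sum_{j\in J_i}\lambda_j\nabla g_j(w)$, where $\lambda$ is admissible at $w$ and $\sum|\lambda_j|\le\Lambda|p|$. Moreover,
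$$\langle p,z-w\rangle\le\Lambda|p|\,|z-w|^2\qquad\text{for } z\in C_i .$$

(c) If in addition $w'=P_{i'}(y')$ with $i'\ne i$, and $q=y'-w'$, then $|p+q|^2\ge\sigma(|p|^2+|q|^2)$.

*Proof.* By Robinson (1976), near a point satisfying the Mangasarian–Fromovitz condition, $\operatorname{dist}(y,C)$ is at most a constant times $\sum_E|g_j(y)|+\sum_I\max(g_j(y),0)$. Each term with $j\in J_i$ is $O(\operatorname{dist}(y,C_i))$. Compactness of $C\cap B$ gives (a).

Next, there are $\gamma,r>0$ such that
$$\Big|\sum_j\lambda_j\nabla g_j(z_j)\Big|\ge\gamma\sum_j|\lambda_j|\tag{2}$$
whenever all $z_j$ are within $r$ of one point of $C\cap B$, $\lambda_j\ge0$ on $I$, and $\lambda_jg_j(z_j)=0$ for all $j$. Otherwise, normalized counterexamples with $\gamma,r\to0$ would have a limit contradicting Assumption 1.

In particular, block $i$ satisfies the constraint qualification at $w$. The KKT conditions of the projection give the representation in (b), and (2) bounds its multipliers. For $z\in C_i$ and $j\in J_i$,
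$$0\ge\lambda_jg_j(z)=\lambda_j\langle\nabla g_j(w),z-w\rangle+O(|\lambda_j|\,|z-w|^2).$$
Summing proves (b). For (c), apply (2) with $z_j=w$ on $J_i$ and $z_j=w'$ on $J_{i'}$, and use $|p|+|q|=O(\sum|\lambda_j|)$. ∎

Our positive results hold under the condition
$$m=2\qquad\text{or}\qquad N\ge4K\log(9K),\quad\text{where }K=m\kappa^2.\tag{S}$$

### 3.1 Energy Estimate for PBD

We begin with an exact identity for the two copies.

**Lemma 4.** Let $m=2$, $w\in C_1$, $x\in C_2$ and $q=w-x$. Starting from $\xi^0=y$, define for $1\le l\le N$
$$w^l=P_1(\xi^{l-1}),\qquad \xi^l=P_2(w^l),\qquad p^l=\xi^{l-1}-w^l,\qquad q^l=w^l-\xi^l .$$
Then $|q^1|\ge\dots\ge|q^N|$, and
$$|\xi^N-x|^2+\sum_{l}\big(|q^l|^2+|p^l+q|^2\big)=|y-x|^2+N|q|^2+2\sum_l\big(\langle p^l,w-w^l\rangle+\langle q^l,x-\xi^l\rangle\big).\tag{3}$$

*Proof.* The nearest-point property gives $|q^{l+1}|\le|p^{l+1}|\le|q^l|$. Expanding squares,
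$$\begin{aligned}|\xi^{l-1}-x|^2&=|w^l-x|^2+|p^l+q|^2-|q|^2-2\langle p^l,w-w^l\rangle,\\ |w^l-x|^2&=|\xi^l-x|^2+|q^l|^2-2\langle q^l,x-\xi^l\rangle .\end{aligned}$$
Add these identities over $l$. ∎

**Corollary 5 (Unconditional stability).** For any two closed convex sets containing $x_0$, every $h>0$ and every $N\ge1$,
$$\Big(|v_k|^2+\frac N{h^2}|w_k-x_k|^2\Big)^{1/2}\le|v_0|+t_k\Phi .$$

*Proof.* Apply (3) with $(w,x,y)=(w_k,x_k,y_k)$. Its last sum is nonpositive by convexity, and $\sum_l|q^l|^2\ge N|w_{k+1}-x_{k+1}|^2$. Since $|y_k-x_k|\le h(|v_k|+h\Phi)$, the displayed quantity grows by at most $h\Phi$ per step. ∎

For convex sets and $N=1$, (3) refines the proximal gradient inequality of Beck and Teboulle (2009). We use the terms $|p^l+q|^2$ to absorb the curvature of nonconvex constraints.

In step $k$, let $z_0=y_k,z_1,\dots,z_{mN}=x_{k+1}$ be the successive projections, and put
$$p_s=z_{s-1}-z_s,\qquad D_{k+1}=\sum_s|p_s|^2,\qquad D_0=0 .$$
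Let $c_k$ be a nearest point of $C$ to $x_k$, and $e_k=x_k-c_k$. Define the penalty
$$\Pi_k=\begin{cases}(1-\sigma)N|w_k-x_k|^2,& m=2,\\ 18K|e_k|^2,& m\ge3.\end{cases}$$

**Proposition 6 (Sufficient decrease).** Suppose that Assumption 1 and (S) hold and $h$ is small. For $k\le n$ we have $|v_k|\le V$, $c_k\in B$, $|e_k|^2\le2\kappa^2\Pi_k$ and $\Pi_k\le D_k$. There is a constant $A$ such that, for $k<n$,
$$h^2|v_{k+1}|^2+\Pi_{k+1}+\frac\sigma2D_{k+1}\le h^2|v_k+hF_k|^2+\Pi_k+Ah^4.\tag{4}$$
Consequently,
$$\sum_{k\le n}D_k=O(h^2).\tag{5}$$

*Proof.* Write $\mathcal E_k=h^2|v_k|^2+\Pi_k$. Assume inductively that $\mathcal E_l\le V^2h^2$ and $|e_l|^2\le2\kappa^2\Pi_l$ for $l\le k$. Then $c_k\in B$ for small $h$, and $|y_k-c_k|=O(h)$.

For any $c\in C$ we have $|p_s|\le|z_{s-1}-c|$, so a projection at most doubles the distance to $c$. Thus all $z_s$, and also $w_k$ if $m=2$, lie within $O(h)$ of $c_k$, and Proposition 3 applies. With $D=D_{k+1}$, we claim that
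$$\mathcal E_{k+1}+\sigma D\le|y_k-x_k|^2+\Pi_k+O(h^2\sqrt D).\tag{6}$$

**Step 1: Two blocks.** Use (3) with $(w,x,y)=(w_k,x_k,y_k)$. By Proposition 3(b), its last sum is at most $O(h^2\sqrt D)$. By Proposition 3(c), $|p^l+q|^2\ge\sigma|p^l|^2+\sigma|q|^2$. Monotonicity of $|q^l|$ gives
$$\sum_l|q^l|^2\ge\sigma\sum_l|q^l|^2+\Pi_{k+1}.$$
These facts prove (6) and $\Pi_{k+1}\le D$. The error bound gives $|e_{k+1}|^2\le\kappa^2|q^N|^2\le2\kappa^2\Pi_{k+1}$.

**Step 2: Three or more blocks.** For $c\in C$ within $r$ of $c_k$, Proposition 3(b) gives
$$|z_s-c|^2+|p_s|^2\le|z_{s-1}-c|^2+2\Lambda|p_s|\,|z_s-c|^2.\tag{7}$$
Consider one sweep starting at a point $a$. Let $\delta=\operatorname{dist}(a,C)=O(h)$, and let $D'$ be the sum of its $m$ squared corrections. The sweep visits every $C_i$ within distance $\sqrt{mD'}$ of $a$, so $\delta^2\le KD'$. Summing (7) with $c$ nearest to $a$ shows that the squared distance to $C$ after the sweep is at most
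$$\delta^2-D'+O(\delta^3)\le\Big(1-\frac1{2K}\Big)\delta^2 .$$

Now let $\delta_0=\operatorname{dist}(y_k,C)$, so that $\delta_0^2\le KD$. Condition (S) yields $|e_{k+1}|^2\le\delta_0^2/(81K^2)$, and hence $\Pi_{k+1}\le D/4$. The bound $|e_{k+1}|^2\le 2\kappa^2\Pi_{k+1}$ holds by definition.

Summing (7) over all sweeps with $c$ nearest to $y_k$ gives $|x_{k+1}-c|\le2\delta_0$. Therefore $|y_k-x_{k+1}|\le3\sqrt{KD}$. Finally, sum (7) with $c=c_k=x_k-e_k$ and expand:
$$h^2|v_{k+1}|^2+D\le|y_k-x_k|^2+2\langle y_k-x_{k+1},e_k\rangle+O(h^2\sqrt D).$$
The inner product term is at most $6\sqrt{KD}\,|e_k|\le D/2+\Pi_k$. Since $\Pi_{k+1}\le D/4$ and $\sigma\le\frac14$, this proves (6).

**Step 3: Closing the induction.** Young's inequality turns (6) into (4), with $A$ independent of $k$ and $h$. In particular,
$$\mathcal E_{k+1}\le(\sqrt{\mathcal E_k}+h^2\Phi)^2+Ah^4.$$
Hence $(\mathcal E_k+(n-k)Ah^4)^{1/2}$ grows by at most $h^2\Phi$ per step. Its initial value is at most $h(|v_0|+1)$ for small $h$. As $nh\le T+1$, we get $\mathcal E_{k+1}\le V^2h^2$. Summing (4) gives (5). ∎

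### 3.2 Convergence Analysis of PBD

Estimate (5) lets us treat all corrections within a step as if they acted at one feasible point. The remaining compactness argument follows the usual pattern for impact problems (Schatzman, 1978; Bernicot and Lefebvre-Lepot, 2010).

**Theorem 7 (Subsequential convergence).** Suppose that Assumption 1 and (S) hold. Every sequence $h\to0$ has a subsequence along which $x^h\to x$ uniformly on $[0,T]$ and $\dot x^h\to\dot x$ in $L^2(0,T)$, where $x$ is a dissipative solution.

*Proof.* Let $Q(c)$ be the orthogonal projector onto $\{\nabla g_j(c):j\in E\}^\perp$. It is $C^2$ near $C\cap B$. Put $Q_k=Q(c_k)$ and $\tau_k=Q_kv_k$. By Proposition 6, $|e_k|=O(h)$ and $|c_{k+1}-c_k|=O(h)$.

**Step 1: Discrete equation of motion.** We have $v_{k+1}-v_k=hF_k-h^{-1}\sum_sp_s$. Expand each $p_s$ by Proposition 3(b). Both its multipliers and $|z_s-c_{k+1}|$ are $O(\sqrt{D_{k+1}})$. Moving the gradients to $c_{k+1}$ gives
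$$v_{k+1}-v_k=hF_k-\sum_j\mu_{k+1,j}\nabla g_j(c_{k+1})+R_{k+1},\tag{8}$$
where $|R_k|=O(D_k/h)$. Thus $\sum_k|R_k|=O(h)$ by (5). For $j\in I$ we have $\mu_{k,j}\ge0$, and $\mu_{k,j}>0$ implies $g_j(c_k)=O(h)$.

**Step 2: Bounded contact impulses.** For $c\in C\cap B$, choose $\zeta_c=Q(c)\zeta_c$ with $\langle\nabla g_j(c),\zeta_c\rangle\le-2$ for the active $j\in I$. Near $c$, the field $Q(\cdot)\zeta_c$ has inner product at most $-1$ with these gradients, while the other inequality functions stay below a negative constant.

A finite partition of unity then gives a Lipschitz field $\zeta$ on $C\cap B$ and $\delta>0$ such that
$$\langle\nabla g_j,\zeta\rangle=0\quad(j\in E),\qquad \langle\nabla g_j,\zeta\rangle\le-1\quad(j\in I,\ g_j>-\delta).$$
Pair (8) with $\zeta(c_{k+1})$ and sum over $k$. The left side is $O(1)$ by summation by parts. Hence $\sum_k\sum_{j\in I}\mu_{k,j}=O(1)$.

**Step 3: Compactness.** Applying $Q_{k+1}$ to (8) removes the equality multipliers:
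$$\tau_{k+1}-\tau_k=(Q_{k+1}-Q_k)v_k+Q_{k+1}\Big(hF_k-\sum_{j\in I}\mu_{k+1,j}\nabla g_j(c_{k+1})+R_{k+1}\Big).\tag{9}$$
So $(\tau_k)$ has uniformly bounded variation.

For $k\ge1$, the equality functions vanish at $c_k$ and $c_{k-1}$. Taylor's formula gives
$$(\mathrm{Id}-Q_k)(c_k-c_{k-1})=O(h^2).\tag{10}$$
Since $hv_k=c_k-c_{k-1}+e_k-e_{k-1}$, we obtain $|v_k-\tau_k|=O\big(h+(|e_k|+|e_{k-1}|)/h\big)$. By (5), $h\sum_k|v_k-\tau_k|^2=O(h)$.

The theorems of Arzelà–Ascoli and Helly now give a subsequence on which $x^h\to x$ uniformly, with $x(t)\in C$, and the step functions with values $v_k$ converge in $L^2$ to a function $v$ of bounded variation. Their shifts $\dot x^h$ have the same limit, so $v=\dot x$ almost everywhere. We take $v$ right-continuous. We may also assume that $\sum_k\mu_{k,j}\delta_{t_k}$ converges weakly to a measure $\mu_j\ge0$ for each $j\in I$. By Step 1, its restriction to $[0,T)$ is carried by $\{g_j(x)=0\}$.

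**Step 4: The limit equation.** Let $\varphi$ be a $C^1$ vector function with compact support in $[0,T)$. Put $\psi_k=Q_k\varphi(t_k)$ and $\psi=Q(x)\varphi$. The linear interpolants of $\psi_k$ are uniformly Lipschitz and converge uniformly to $\psi$, so their derivatives converge weakly in $L^2$. Consequently,
$$\sum_k\langle v_{k+1}-v_k,\psi_{k+1}\rangle=-\langle v_0,\psi_0\rangle-\sum_k\langle v_k,\psi_{k+1}-\psi_k\rangle\ \longrightarrow\ \int_{[0,T)}\langle\psi,dv\rangle .$$
Passing to the limit in (8) shows that the vector measure
$$\mathfrak m=F\,dt-dv-\sum_{j\in I}\nabla g_j(x)\,d\mu_j$$
satisfies $Q(x)\mathfrak m=0$. Let $G$ be the Jacobian of the equality functions along $x$. Then $(\mu_j)_{j\in E}=(GG^\top)^{-1}G\,\mathfrak m$ gives (1).

**Step 5: The energy inequality.** By (4), the sequence
$$|v_k|^2+h^{-2}\Pi_k-2h\sum_{l<k}\langle F_l,v_l\rangle-(A+\Phi^2)kh^2$$
is nonincreasing and starts at $|v_0|^2$. By (5), $h\sum_kh^{-2}\Pi_k=O(h)$. The corresponding step functions therefore converge in $L^1$ to $|v|^2-2\int_0^t\langle F,v\rangle\,ds$. Monotonicity and the upper bound pass to the limit almost everywhere, and then everywhere by right-continuity. ∎

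### 3.3 Convergence Rate for Equality Constraints

If $I=\emptyset$, then $C$ is a manifold, and the classical constrained motion solves
$$\dot x=v,\qquad \dot v=Q(x)F(t,x)+DQ(x)[v]\,v,\qquad x(0)=x_0,\quad v(0)=Q(x_0)v_0.\tag{11}$$
Its speed is at most $V$ on $[0,T+1]$, so it stays in $C\cap B$.

**Theorem 8 (First-order accuracy).** Suppose that Assumption 1 and (S) hold and $I=\emptyset$. Then $\max_{k\le n}|x_k-x(t_k)|=O(h)$, where $x$ solves (11).

*Proof.* Now $e_k$ is normal to $C$ at $c_k$. Thus $Q_ke_k=0$ and $Q_ke_{k-1}=(Q_k-Q_{k-1})e_{k-1}=O(h^2)$. Together with (10), this gives, for $k\ge1$,
$$c_k-c_{k-1}=h\tau_k+O(h^2),\qquad hv_k=h\tau_k+e_k-e_{k-1}+O(h^2).$$
The matrices $H_k=DQ(c_k)[\tau_{k+1}]$ are bounded and have uniformly bounded variation. For $k\ge1$,
$$(Q_{k+1}-Q_k)v_k=hH_k\tau_k+H_k(e_k-e_{k-1})+O(h^2).$$
By summation by parts and $|e_k|=O(h)$, every partial sum of the middle term is $O(h)$.

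Insert this into (9) and sum. The term $k=0$ and the remainders $R_k$ contribute $O(h)$. Replacing $\tau_{k+1}$ by $\tau_k$ in terms carrying a factor $h$ also costs $O(h)$ in total, by bounded variation. Hence $Y_k=(c_k,\tau_k)$ satisfies
$$Y_l=Y_0+h\sum_{k<l}\mathcal G(t_k,Y_k)+O(h),$$
where $\mathcal G$ is the right side of (11). The exact solution, sampled at $t_k$, satisfies the same relation. Since $\mathcal G$ is Lipschitz for positions in $C\cap B$ and speeds at most $V$, the discrete Gronwall inequality gives $|c_k-x(t_k)|=O(h)$. Finally, $|x_k-c_k|=O(h)$. ∎

**Corollary 9 (Parallel PBD).** Under Assumption 1, the conclusions of Theorems 7 and 8 hold for parallel PBD with every $m$ and every $N\ge1$.

*Proof.* The points $\iota x_k$ are the PBD iterates for the two blocks $\prod_i\tilde C_i$ and $\operatorname{range}\iota$, with force $\iota F(t,\iota^\top\cdot)$. Describe the second block by independent linear equations. Suppose that an admissible combination of all constraint gradients vanishes at $\iota c$, $c\in C$. Applying $\iota^\top$ gives $\sum_j\lambda_j\nabla g_j(c)=0$, so $\lambda=0$. The multipliers of the linear equations then vanish too.

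Thus the lifted problem satisfies Assumption 1 and (S). Applying $\iota^\top$ to its limit gives a dissipative solution of the original problem, because $\iota$ is an isometry. The error estimate transfers in the same way. ∎

## 4 Sharpness Results

### 4.1 Divergence with Three Blocks

Cycles of three projections have no variational characterization (Baillon et al., 2012), so an analogue of Lemma 4 should not be expected. It is also known that momentum can destabilize linear iterations with nonreal spectrum (Akian et al., 2022). We show that this occurs in PBD for every number of sweeps. A standard invariant cone argument carries the instability over to nonlinear constraints.

**Lemma 10.** Let $M$ be a real matrix, and suppose that $|M^k\hat Z|$ grows exponentially. There are $\delta,\gamma>0$ and $\beta>1$ with the following property. If $Z_0=a\hat Z$ with $a>0$, and $|Z_{k+1}-MZ_k|\le\delta|Z_k|$ for all $k<l$, then $|Z_l|\ge\gamma a\beta^l$.

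*Proof.* By scaling, take $a=1$. Choose $1<\beta_1<\beta_2$ below the growth rate, with no eigenvalue modulus in $[\beta_1,\beta_2]$. Split the space into invariant subspaces $X_+\oplus X_-$. Choose norms for which $M$ expands $X_+$ by at least $\beta_2$ and has norm at most $\beta_1$ on $X_-$.

The $X_+$ component of $\hat Z$ is nonzero. So some $M^{k_0}\hat Z$ lies in the open cone $\Gamma=\{\|Z_+\|>\|Z_-\|\}$. For small $\delta$, the vectors $Z_k$ with $k\le k_0$ are close to the nonzero vectors $M^k\hat Z$, and $Z_{k_0}\in\Gamma$. For $Z_k\in\Gamma$,
$$\|(Z_{k+1})_+\|\ge(\beta_2-O(\delta))\|(Z_k)_+\|,\qquad\|(Z_{k+1})_-\|\le(\beta_1+O(\delta))\|(Z_k)_+\|.$$
Thus the sequence stays in $\Gamma$ and grows at least at rate $\beta=\beta_1$. ∎

**Theorem 11 (Divergence).** There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Given $N\ge1$, let $a_1,a_2,a_3\in\mathbb R^3$ be unit vectors with pairwise inner products $1-\varepsilon_0/N$. Start PBD at rest at the origin. For a suitable constant force $F$ and every $t>0$, the following hold as $h\to0$.

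(a) *Planes.* If $C_i=a_i^\perp$, then $\sup_{[0,t]}|x^h|\to\infty$. Here the error bound holds with $\kappa^2=3N/\varepsilon_0$.

(b) *Tripod.* If $C_i=\{x:|x-a_i|=1\}$, then $\liminf_{h\to0}\sup_{[0,t]}|x^h|>0$.

(c) *Contacts only.* If $C_i=\{(x,s)\in\mathbb R^3\times\mathbb R:|\langle a_i,x\rangle|\le\epsilon s\}$, with force $(F,0)$ and a small fixed $\epsilon>0$, then the supremum norm of the trajectory on $[0,t]$ tends to infinity.

All three systems satisfy Assumption 1. In (a) and (b), the exact motion is $x\equiv0$.

*Proof.* Put $\eta=\varepsilon_0/N$ and $b=1-\eta$. The Gram matrix of the $a_i$ has eigenvalues $\eta,\eta,3-2\eta$. So the $a_i$ are independent and $\max_i\langle a_i,x\rangle^2\ge\eta|x|^2/3$, which gives the stated $\kappa$.

In (a), $C=\{0\}$. In (b), $C$ consists of the origin and its mirror image in the plane through the $a_i$, and the gradients are independent at both points. In (c), the direction $(0,1)$ strictly decreases all six functions $\pm\langle a_i,x\rangle-\epsilon s$. This verifies Assumption 1 and the claim about the exact motion.

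**Step 1: The spectrum.** Let $L=(\mathrm{Id}-a_3a_3^\top)(\mathrm{Id}-a_2a_2^\top)(\mathrm{Id}-a_1a_1^\top)$. Then $\det L=0$ and $\operatorname{tr}L=3b^2-b^3$. The adjugate of $\mathrm{Id}-a_ia_i^\top$ is $a_ia_i^\top$, so $\operatorname{tr}\operatorname{adj}L=b^3$. The nonzero eigenvalues therefore solve $\theta^2-(3b^2-b^3)\theta+b^3=0$. The discriminant is $b^3(1-b)^2(b-4)$, so one eigenvalue is
$$\theta=\tfrac12\Big(3b^2-b^3+\mathrm i\,b^{3/2}(1-b)\sqrt{4-b}\Big)=1+\sqrt3\,e^{5\pi \mathrm i/6}\eta+O(\eta^2).$$
Thus $\nu=\theta^N=1+\sqrt3\,e^{5\pi \mathrm i/6}\varepsilon_0+O(\varepsilon_0^2)$, uniformly in $N$. Let $\omega,\omega'$ be the roots of $\omega^2-2\nu\omega+\nu=0$. One of them is
$$\omega=\nu+\sqrt{\nu^2-\nu}=1+3^{1/4}e^{5\pi \mathrm i/12}\sqrt{\varepsilon_0}+O(\varepsilon_0).$$
Since $\cos(5\pi/12)>0$, a small absolute $\varepsilon_0$ gives $|\omega|>1$ for all $N$.

**Step 2: Planes.** Set $x_{-1}=0$. The state $Z_k=(x_k,x_{k-1},h^2F)$ evolves by the linear map
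$$M(x,x',f)=\big(L^N(2x-x'+f),\,x,\,f\big),\qquad Z_0=h^2(0,0,F).$$
Take $\ell\in\mathbb C^3\setminus\{0\}$ with $\ell^\top L=\theta\ell^\top$, and a real $F$ with $\ell^\top F\ne0$. The numbers $\chi_k=\ell^\top(x_k-\omega'x_{k-1})$ satisfy $\chi_0=0$ and $\chi_{k+1}=\omega\chi_k+\nu h^2\ell^\top F$. Hence
$$\chi_k=\nu h^2\,\ell^\top F\,\frac{\omega^k-1}{\omega-1}.$$
Taking $k=\lfloor t/h\rfloor$ proves (a). It also shows that Lemma 10 applies to $\hat Z=(0,0,F)$.

**Step 3: Tripod.** Near the origin, $P_i(y)=(\mathrm{Id}-a_ia_i^\top)y+O(|y|^2)$. So there is $r_0>0$, independent of $h$, such that $|Z_{k+1}-MZ_k|\le\delta|Z_k|$ whenever $|Z_k|\le r_0$. By Lemma 10, $|Z_k|>r_0$ for some $k=O(\log(1/h))$. Since $kh\to0$ and $h^2F\to0$, this proves (b).

**Step 4: Contacts.** Let $s\ge0$ and $u=\langle a_i,x\rangle$. If $|u|\le\epsilon s$, the projection does nothing. Otherwise it replaces $(u,s)$ by
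$$u'=\epsilon s'\operatorname{sign}u,\qquad s'=s+\frac{\epsilon(|u|-\epsilon s)}{1+\epsilon^2}.$$
In both cases $s$ does not decrease, and the result is within $3\epsilon|(x,s)|$ of $((\mathrm{Id}-a_ia_i^\top)x,s)$.

By induction $s_{k+1}\ge2s_k-s_{k-1}\ge s_k\ge0$, so these formulas apply throughout. The step therefore differs by $O(\epsilon)|Z_k|$ from the linear map of Step 2 with $L$ replaced by $L\oplus1$. For small $\epsilon$, Lemma 10 gives $|Z_k|\ge\gamma h^2\beta^k$ for all $k$, which proves (c). ∎

**Remark.** In (a), divergence occurs with $N=\varepsilon_0\kappa^2/3$. For three blocks, the threshold in (S) is thus optimal up to its logarithmic factor.

### 4.2 The Impact Law

Definition 2 does not prescribe the velocity after an impact. The next result identifies it for an isolated contact and shows that it is not determined in general.

**Proposition 12.**

(a) Let $x$ be a limit in Theorem 7. Suppose that exactly one function $g_j$ vanishes at $x(t_*)$, where $0<t_*<T$ and $j\in I$. Then $\langle\nabla g_j(x(t_*)),v(t_*+)\rangle=0$, so the impact is perfectly inelastic.

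(b) For every $N$, there is a system with two linear constraints, satisfying Assumption 1, for which $x^h$ has a continuum of different subsequential limits.

*Proof.* (a) For small $h$ and $t_k$ near $t_*$, only constraint $j$ causes corrections. So either $x_{k+1}=y_k$, or $g_j(x_{k+1})=0\ge g_j(x_k)$. Put $u_k=(g_j(x_k)-g_j(x_{k-1}))/h$. In the first case $u_{k+1}=u_k+O(h)$, and in the second $u_{k+1}\ge0$. Hence
$$u_l\ge\min(0,u_k)-O(t_l-t_k)\qquad(l\ge k).$$
The step functions $u_k$ converge in $L^2$ to $u=\langle\nabla g_j(x),v\rangle$, so $u(t_*+)\ge\min(0,u(t_*-))$. Feasibility gives $u(t_*-)\ge0\ge u(t_*+)$. Therefore $u(t_*+)=0$.

(b) Consider a bead on a wire that meets an oblique wall. In $\mathbb R^2$, let $C_1=\{x:\langle a,x\rangle\le0\}$ and $C_2=\mathbb R\times\{0\}$. Here $a=(\sin\vartheta,\cos\vartheta)$, with $0<\vartheta<\pi/2$ and $\cos^{2N}\vartheta=1/8$. The $N$ sweeps send $(s,0)$ to $(s/8,0)$ if $s>0$, and fix it otherwise.

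Take $F=0$, $x_0=(-1,0)$, $v_0=(1,0)$ and $T=2$. Fix $\alpha\in[4/5,1]$ and let $h=1/(l-\alpha)$, where the integer $l$ tends to infinity. In units of $h$, the first coordinates around the impact are
$$x_{l-1}=\alpha-1,\quad y_{l-1}=\alpha,\quad x_l=\frac\alpha8,\quad y_l=1-\frac{3\alpha}4,\quad x_{l+1}=\frac{4-3\alpha}{32},\quad y_{l+1}=\frac{4-5\alpha}{16}\le0 .$$
From then on the bead moves freely, with velocity $(4-7\alpha)/32<0$. The limit reaches the wall at time $1$ and rebounds with speed $(7\alpha-4)/32$. Every speed in $[1/20,3/32]$ occurs. ∎

## 5 Closing Remark

Whether smaller time steps make PBD more accurate depends on how its constraints are organized. With two blocks, or in the parallel form, the gap between two copies of the configuration stores energy like a spring, and one sweep is enough. With three or more blocks, the worst case requires a number of sweeps quadratic in the error bound constant, up to a logarithm, and reducing the step cannot make up for too few.

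Our analysis assumes exact projections onto each block and excludes friction and redundant equality constraints. We do not know whether the logarithm in (S) can be removed, or whether forward–backward sweeps are always stable in the presence of contacts.
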